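# Topological Obstructions and Extremal Model Sets for Convex Nonlinear Identification from State Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex methods for identifying stable nonlinear models leave out some stable systems. We ask how much of this loss is caused by convexity itself, when the state is measured and the model has no hidden states. For two or more states, we give a contracting system that is missing from every finite-dimensional convex parameterization of stable models that includes the stable linear systems and has a convex simulation-error bound vanishing at perfect fits. Under a compactness condition on the parameters of the linear models, a simple polynomial system cannot even be approximated. We then consider convex stability constraints on implicit models $e(x_{t+1})=f(x_t,u_t)$ that admit all quadratically stable systems and extend to one more state. Up to boundary points and a constant matrix factor, there is a largest such constraint. It is that of Tobenkin, Manchester and Megretski with an arbitrary norm in place of a quadratic one, and it admits strictly more systems.

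## I. Introduction

Anyone fitting a dynamical model would like to know that the result is stable and that the fitting problem has been solved globally. Tobenkin, Manchester and Megretski [1], building on [2], turned these wishes into a specification. The models should be stable, should include all stable linear systems, and should have a convex parameter set. Simulation error should have a convex upper bound that vanishes when the model generates the data. They met the specification using implicit models and Lagrangian relaxation. Their model set lies between the stable linear systems and the incrementally stable systems. We ask how close to the latter *any* method meeting the specification can come.

Work in this area has mostly been constructive. Stability constraints for linear models appear in [3], and a fast algorithm for the bounds of [1] in [4]. Convex $\ell_1$ contraction constraints are given in [5], and the role of the multiplier in such constructions is explained in [6]. The stable neural models of [7], [8] are fitted by nonconvex optimization, so they fall outside the specification.

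Converse results are known in neighbouring settings. Lyapunov inequalities define maximal open convex sets of nonsingular matrices (see [9]), and stability against all passive environments forces passivity [10]. Section V is in this spirit, but there neither the supply rate nor the representation of the test systems is known in advance. Convexity of level sets is a classical necessary condition in statistical elicitation (see [11]), and topological obstructions to convexifying control problems are studied in [12]. Motion directly away from an equilibrium is incompatible with a convex Lyapunov function (see [13]). The same motion appears below, although we assume convexity only in the parameters and use no Lyapunov function.

This paper makes two contributions, both for $n\ge2$ measured states and no hidden states.

The first is independent of how models are parameterized. No method meeting the specification contains all contracting systems (Theorem 1). Under a compactness condition, every such method stays a fixed distance from any system that moves some state directly away from its equilibrium in a nondegenerate way (Theorem 2).

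The second concerns the implicit form used in [1]. Consider convex stability constraints that admit all quadratically stable systems and extend to one more state. We show that the Lagrange multiplier of [1] is forced, up to a constant matrix, while the quadratic storage function is not. This identifies the largest such constraint up to its boundary (Theorems 3 and 4). Without the extension hypothesis, the conclusion holds up to a factor $\cos(\pi/(n+1))$.

## II. Problem Setup & Preliminaries

A prime denotes transposition, $|v|_M^2=v'Mv$, and $\|A\|_M$ is the matrix norm induced by $|\cdot|_M$. The Jacobian of $G$ is $\nabla G$. Systems have the form
$$x_{t+1}=a(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,\quad m\ge1,$$
and the output is the state.

We call a system *stable* if the difference of any two solutions with the same input tends to zero. Our negative results need only this property. Our constructions make the difference square summable, which is the incremental $\ell^2$ stability of [1].

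A $C^1$ system is *contracting* [14] if there are $\lambda<1$ and a continuous metric $M(x)\ge I$ with
$$(\nabla_xa)'\,M(a(x,u))\,\nabla_xa\le\lambda^2M(x).$$
It is *quadratically stable* if $M$ can be taken constant. A $C^1$ map $G$ is *deadbeat* if $G\circ G=0$. The system $x_{t+1}=G(x_t)$ is then contracting at every rate $\lambda\in(0,1)$, with $M=I+\lambda^{-2}\nabla G'\nabla G$.

For a finite record $\tilde z=(\tilde x,\tilde u)$, the simulation error is $J_{se}=\sum_t|x_t-\tilde x_t|^2$, where $x$ is the model's response to $\tilde u$ from $x_0=\tilde x_0$. The next definition takes its requirements from [1, Sec. II].

**Definition 1.** A *convex scheme* consists of a convex set $\Theta\subset\mathbb R^q$, a continuous map $a:\mathbb R^n\times\mathbb R^m\times\Theta\to\mathbb R^n$, and a function $\hat J$, such that:

(a) each model $a(\cdot,\cdot,\theta)$ is stable, and each stable linear system $Ax+Bu$ is one of the models;

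(b) for each record, $\hat J(\cdot,\tilde z)$ is convex, is at least $J_{se}$, and is zero at every $\theta$ that generates the record.

The scheme is *regular* if each compact set of stable pairs $(A,B)$ is represented within a compact subset of $\Theta$.

The scheme of [1] is regular, because solutions of Lyapunov equations depend continuously on $A$.

Applying (b) to records with one transition shows that
$$\{\theta\in\Theta:\ a(x,u,\theta)=y\}\quad\text{is convex for all }x,u,y.\tag{1}$$
We use (b) only through (1). Section III therefore also applies to any implicit model equation that is affine in $\theta$, whatever the cost function.

Besides the basic properties of the Brouwer degree, we need two facts.

*Persistence.* Let $\chi$ be $C^1$ with $\nabla\chi(x_0)$ nonsingular, and fix a closed ball about $x_0$. There is $\delta>0$ such that every continuous map within $\delta$ of $\chi$ on this ball attains there every value within $\delta$ of $\chi(x_0)$. This follows from homotopy invariance of the degree.

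*Approximate selection* (Cellina [15]). Let $\Phi$ map a compact metric space to nonempty convex subsets of a compact convex set $K\subset\mathbb R^q$, and let its graph be closed. For each $\delta>0$ there is a continuous map into $K$ whose graph lies within distance $\delta$ of the graph of $\Phi$.

## III. Contracting Systems Outside All Convex Schemes

By (1), a segment of parameters preserves every transition on which its endpoints agree. If the endpoints share an equilibrium, stability prevents a second equilibrium from appearing along the segment. This makes a degree invariant available.

**Theorem 1.** *For $n\ge2$ there is a smooth, compactly supported deadbeat map $G$ with the following property. No convex scheme contains the system $x_{t+1}=\psi(G(\psi^{-1}(x_t)))$, for any homeomorphism $\psi$ of $\mathbb R^n$.*

*Proof.* Let $c$ be a unit vector and $\Sigma$ the unit sphere centred at $c$, so that $0\in\Sigma$. Choose a smooth $\sigma:\mathbb R^{n-1}\to\Sigma$ that equals $0$ outside the open ball of radius $1/8$ and wraps that ball around $\Sigma$ with degree one. Writing $x-c=(\xi,\zeta)\in\mathbb R^2\times\mathbb R^{n-2}$, set
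$$\pi(x)=(|\xi|-\tfrac14,\ \zeta),\qquad G=\sigma\circ\pi.$$
The map $G$ is smooth and vanishes outside the solid torus $\{|\pi|\le1/8\}$. This torus lies within distance $3/8$ of $c$, so it misses $\Sigma$, and hence $G\circ G=0$.

Let $D$ be the cross-section of the torus with $\xi_2=0$ and $\xi_1>0$. It is an $(n-1)$-dimensional disc. Put $Z=D\times[0,1]$. On the boundary $\partial Z$, the map $(x,s)\mapsto sG(x)$ is zero except on the face $s=1$, and it has degree $\pm1$ as a map into $\Sigma$. Since $|x-c|<1$ on $D$, the map $sG(x)-x$ is homotopic to $sG(x)-c$ in $\mathbb R^n\setminus\{0\}$. It too has degree $\pm1$.

Suppose that $\theta_1$ represents the system in the statement. Fix $u\ne0$, and let $\theta_0$ represent a linear system with $A=0$ and $Bu=\psi(0)$. Define
$$G_s(x)=\psi^{-1}\big(a(\psi(x),u,(1-s)\theta_0+s\theta_1)\big).$$
Then $G_0=0$ and $G_1=G$. By (1), $G_s$ vanishes wherever $G$ does, in particular at $0$ and on $\partial D$. By stability, $0$ is its only fixed point. Thus $G_s(x)-x$ extends $sG(x)-x$ from $\partial Z$ to $Z$ without zeros. This forces the degree to be zero, a contradiction. ∎

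Using more of the linear models gives a condition that is easy to check and that survives approximation.

**Theorem 2.** *Let $n\ge2$. Let $G$ be $C^1$, with a fixed point $p$ at which $I-\nabla G(p)$ is nonsingular. Suppose that for some $x_0\ne p$ and $\kappa>1$,*
$$G(x_0)-p=\kappa(x_0-p),\qquad \operatorname{rank}\,[\,\nabla G(x_0)-\kappa I,\ \ x_0-p\,]=n.\tag{2}$$
*Let $\Omega$ be a compact set with $p$ and $x_0$ in its interior. There is $\varepsilon>0$, depending only on $G$ and $\Omega$, such that*
$$\max_{x\in\Omega}|a(x,u,\theta)-G(x)|\ge\varepsilon$$
*for every regular convex scheme, every $\theta\in\Theta$ and every $u$.*

*Proof.* Put $v=x_0-p$ and $N=\nabla G(x_0)-\kappa I$. By (2), there is a subspace $V$ of dimension $n-1$ with $NV\oplus\mathbb Rv=\mathbb R^n$. For $x=x_0+d$ with $d\in V$,
$$x-p=v+d,\qquad G(x)-p-\kappa(x-p)=Nd+o(|d|).$$
We can therefore choose a small closed disc $D\subset(x_0+V)\cap\Omega$ about $x_0$ such that $x-p$ and $G(x)-p$ are linearly independent on $D\setminus\{x_0\}$.

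On $Z=D\times[0,1]$, the map $s(G(x)-p)-(x-p)$ vanishes only at $(x_0,1/\kappa)$. Its derivative there, $(d,r)\mapsto Nd/\kappa+r\kappa v$, is nonsingular. Its degree on $\partial Z$ is thus $\pm1$.

Suppose that $\hat G=a(\cdot,u,\hat\theta)$ is at distance less than $\varepsilon$ from $G$ on $\Omega$. By continuity we may assume $u\ne0$. Persistence, applied to $x-G(x)$, gives $\hat G$ a fixed point $\hat p$ that is arbitrarily close to $p$ when $\varepsilon$ is small. Set
$$y(x,s)=\hat p+s(\hat G(x)-\hat p).$$
For $\varepsilon$ small enough, depending only on $G$ and $\Omega$:

- $\hat p\notin D$;
- $x-\hat p$ and $\hat G(x)-\hat p$ are linearly independent on $\partial D$;
- $y(x,s)-x$ has no zero on $\partial Z$ and has degree $\pm1$ there.

We claim that for each $(x,s)\in\partial Z$, some model fixes $\hat p$ and sends $x$ to $y(x,s)$ under the input $u$. On the face $s=1$, take $\hat\theta$. For $x\in\partial D$, let $\ell(x)$ be the vector in the span of $x-\hat p$ and $\hat G(x)-\hat p$ whose inner products with them are $1$ and $0$. Take the linear model
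$$A=s(\hat G(x)-\hat p)\,\ell(x)',\qquad B=(I-A)\hat p\,u'/|u|^2.$$
It is stable because $A^2=0$. The case $A=0$ also serves for the whole face $s=0$. This proves the claim.

These pairs $(A,B)$ form a compact set. By regularity, some compact subset of $\Theta$ contains $\hat\theta$ and representatives of them all. Keep the parameters in this subset whose models fix $\hat p$, and let $K$ be their convex hull, which is compact. By (1), every model in $K$ fixes $\hat p$. By stability,
$$a(x,u,\theta)\ne x\qquad(x\in D,\ \theta\in K).\tag{3}$$

On $\partial Z$, the set-valued map
$$\Phi(x,s)=\{\theta\in K:\ a(x,u,\theta)=y(x,s)\}$$
has a closed graph and nonempty convex values. Approximate selection and uniform continuity give a continuous $\phi:\partial Z\to K$ with
$$|a(x,u,\phi(x,s))-y(x,s)|<|y(x,s)-x|.$$
Hence $a(x,u,\phi(x,s))-x$ has degree $\pm1$.

Now deform $\phi$ linearly to the constant $\hat\theta$. By (3), the degree does not change. The final map $\hat G(x)-x$ extends to $Z$ without zeros, so its degree is zero, a contradiction. ∎

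**Remark 1.** The outward ray in (2) cannot be enlarged. Under a constant nonzero input, consider the transitions $p\to p$ and $x_0\to y$. A stable linear model fits both unless $y-p=\kappa(x_0-p)$ with $|\kappa|\ge1$. For $\kappa\le-1$, a nonlinear model of [1] fits both. It suffices to work on the line, with $p=0$ and $x_0=1$. Choose a smooth $f$ with $f(0)=0$, $f(1)=\kappa$ and derivative $F$ supported in $[0,1]$, and put $e(x)=\int_0^x(1+F^2)$. Then $e(\kappa)=f(1)$, and (5) below holds with the Euclidean norm and $\mu=1$.

**Remark 2.** For $n=1$ there is no obstruction. Impose on $e(x_{t+1})=f(x_t,u_t)$ the convex constraint $|\nabla_xf|+1\le\nabla e$, which is the scalar case of the $\ell_1$ condition of [5]. It implies
$$|f(x,u)-f(y,u)|\le|e(x)-e(y)|-|x-y|.$$
Summation over time gives stability and the exact convex bound $J_{se}\le\big(\sum_t|e(\tilde x_{t+1})-f(\tilde x_t,\tilde u_t)|\big)^2$. Every scalar contracting system is admitted, with $e=(1-\lambda)^{-1}\int\sqrt M$ and $f=e\circ a$.

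## IV. A Larger Convex Set of Stable Models

Since no convex scheme contains everything, we look for the largest convex set within the implicit form of [1]:
$$e(x_{t+1})=f(x_t,u_t).\tag{4}$$
Here $e$ and $f$ are $C^1$, with Jacobians $E(x)$ and $F(x,u)$ in $x$. A pair $(e,f)$ is *stable* if $e$ is a bijection and (4) is a stable system. From now on we study constraints on the functions themselves, before any finite basis is chosen.

**Definition 2.** The set $\mathcal N$ consists of the pairs $(e,f)$ for which there are $\mu>0$ and a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, such that for all $x,u,\Delta$,
$$\|F(x,u)\Delta\|_*^2+\|\Delta\|^2+\mu|\Delta|^2\le2\Delta'E(x)\Delta.\tag{5}$$

With $\|\cdot\|=|\cdot|_P$ this is the contraction constraint of [1, Sec. V], with the output term absorbed into $\mu$. The Lagrangian bound of [1] is
$$\hat J_L=\sup_{x:\,x_0=\tilde x_0}\ \sum_{t=0}^{T-1}\Big(|x_{t+1}-\tilde x_{t+1}|^2-2(x_{t+1}-\tilde x_{t+1})'\big(e(x_{t+1})-f(x_t,\tilde u_t)\big)\Big).$$

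For two states $x,y$ and an input $u$, we write
$$\Delta=x-y,\qquad \delta e=e(x)-e(y),\qquad \delta f=f(x,u)-f(y,u).$$

**Theorem 3.** *The set $\mathcal N$ is convex, also when $\mu$ is fixed. Its members are well-posed and incrementally $\ell^2$ stable, and they represent all quadratically stable systems. When $\mu=2$, which can be arranged by scaling,*
$$J_{se}\le\hat J_L\le\sum_t|\epsilon_t|^2,\qquad \epsilon_t=e(\tilde x_{t+1})-f(\tilde x_t,\tilde u_t).$$

*Proof.* Since $\|w\|_*^2=\sup_v\,(2v'w-\|v\|^2)$, condition (5) is a family of inequalities linear in $(e,f,\mu,\|\cdot\|^2)$. Squares of norms form a convex cone, which proves convexity and the scaling claim. A quadratically stable system is represented by $(Mx,Ma)$ with the norm $|\cdot|_M$.

Integrating (5) along a segment and applying Jensen's inequality gives
$$\|\delta f\|_*^2+\|\Delta\|^2+\mu|\Delta|^2\le2\Delta'\delta e.\tag{6}$$
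Thus $e$ is strongly monotone, hence bijective as in [1, Thm. 1]. Also $2\Delta'\delta e-\|\Delta\|^2\le\|\delta e\|_*^2$. Two solutions with the same input therefore satisfy
$$\|\delta e_{t+1}\|_*^2\le\|\delta e_t\|_*^2-\mu|\Delta_t|^2,$$
which proves incremental $\ell^2$ stability.

Evaluating the supremum in $\hat J_L$ at the simulated sequence gives $J_{se}\le\hat J_L$. For an arbitrary sequence, put $\Delta_t=x_t-\tilde x_t$, so that $\Delta_0=0$. From (6) and $2\Delta_{t+1}'\delta f_t\le\|\Delta_{t+1}\|^2+\|\delta f_t\|_*^2$,
$$2\sum_t\Delta_{t+1}'(\delta e_{t+1}-\delta f_t)\ge\mu\sum_t|\Delta_{t+1}|^2.$$
For $\mu=2$ this yields $\hat J_L\le\sup\sum_t(-|\Delta_{t+1}|^2-2\Delta_{t+1}'\epsilon_t)=\sum_t|\epsilon_t|^2$. ∎

The norm can be eliminated from the definition. For arbitrary samples $(x_t,u_t,\Delta_t)$, which need not solve (4), write $E_t=E(x_t)$ and $F_t=F(x_t,u_t)$. Define
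$$Q_k(e,f)=\sum_{t=1}^k\Delta_t'E_t\Delta_t-\sum_{t=1}^{k-1}\Delta_{t+1}'F_t\Delta_t.$$
This is the quadratic form produced by the multiplier of [1]. We write $Q_k(e,f)\ge0$ when it is nonnegative for all samples. Let $\overline{\mathcal N}$ be the set of pairs for which this holds for every $k$, and put $\gamma_k=\cos(\pi/(k+1))$.

**Lemma 1.** *(a) $(e,f)\in\mathcal N$ if and only if $(e-\varepsilon\,\mathrm{id},f)\in\overline{\mathcal N}$ for some $\varepsilon>0$.*

*(b) If $Q_k(e,f)\ge0$ for one value of $k$, then $(e,\gamma_kf)\in\overline{\mathcal N}$.*

*Proof.* (a) The last summation in the preceding proof, applied to (5), gives $2Q_k\ge\mu\sum_t|\Delta_t|^2$. This proves necessity.

For sufficiency we use an available storage function [16]. Let $\hat e=e-\frac\varepsilon2\,\mathrm{id}$ and
$$W(w)=\sup\{2\Delta_1'w-2Q_k(\hat e,f)\},$$
with the supremum over all $k$ and all samples. Since $2Q_k(\hat e,f)\ge\varepsilon|\Delta_1|^2$, we have $W(w)\le|w|^2/\varepsilon$. The function $W$ is convex, even and homogeneous of degree two. Taking $k=1$ and $\Delta_1$ a small multiple of $w$ shows that $W(w)>0$ for $w\ne0$. So $W=\|\cdot\|_*^2$ for some norm.

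Placing a sample $(x,u,\Delta)$ in front of an arbitrary sequence gives
$$W(w)\ge2\Delta'w-2\Delta'E(x)\Delta+\varepsilon|\Delta|^2+W(F(x,u)\Delta).$$
Maximizing $2\Delta'w-W(w)$ over $w$ yields (5) with $\mu=\varepsilon$.

(b) We use the sine weights familiar from the numerical radius of the truncated shift [17]. Let $w_j=\sin(\pi j/(k+1))$ for $1\le j\le k$, and $w_j=0$ otherwise. Then $\sum_jw_jw_{j+1}=\gamma_k\sum_jw_j^2$.

Extend a sequence of any length $l$ in both directions by samples with $\Delta_t=0$. For each $i\in\mathbb Z$, apply the hypothesis to $(x_t,u_t,w_{t-i}\Delta_t)$, $i<t\le i+k$. The sum over $i$ is $\big(\sum_jw_j^2\big)\,Q_l(e,\gamma_kf)\ge0$. ∎

Part (a) shows that $\overline{\mathcal N}$ is the closure of $\mathcal N$ under locally uniform $C^1$ convergence.

**Remark 3.** For $k\ge2$ and $\varepsilon>0$, the condition $Q_k(e-\varepsilon\,\mathrm{id},f/\gamma_k)\ge0$ is a pointwise linear matrix inequality of size $nk$. By Lemma 1, it implies $(e,f)\in\mathcal N$. Since $\gamma_k\to1$, each member of $\mathcal N$ with bounded $F$ satisfies it for small $\varepsilon$ and large $k$. So no search over norms is needed.

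## V. Necessity of the Norm Condition

**Definition 3.** A set $\mathcal C$ of stable pairs is *admissible* if it is convex and contains some representation $(e,e\circ a)$ of each smooth, quadratically stable system of the form $a(x,u)=A(u)x+b(u)$. It is *extendable* if some admissible set with $n+1$ states contains the model
$$e(x_{t+1})=f(x_t,u_t),\qquad \xi_{t+1}=0$$
for every $(e,f)\in\mathcal C$.

The representations in this definition are arbitrary. In particular, $e$ may be nonlinear and need not be monotone.

The set $\mathcal N$ is admissible by Theorem 3. It is extendable, using the norm $(\|\Delta\|^2+\xi^2)^{1/2}$ and the constant $\min(\mu,1)$. The same arguments apply to its subset with quadratic norms, which is the constraint of [1].

We first show that every admissible set has a multiplier. A *cycle* is a sequence $(x_t,y_t,u_t)$ indexed by the integers modulo some $T\ge1$. It is an *$M$-cycle* if $|\Delta_t|_M$ is a positive constant.

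**Lemma 2.** *For each admissible $\mathcal C$ there is a nonsingular matrix $L$ such that*
$$\sum_t\Delta_{t+1}'L(\delta e_{t+1}-\delta f_t)\ge0\tag{7}$$
*for all $(e,f)\in\mathcal C$, all $M>0$ and all $M$-cycles. Any nonzero matrix satisfying (7) on $\mathcal C$ for all cycles of length one is a positive multiple of $L$.*

*Proof.* Positive scaling does not change a model, so we may assume that $\mathcal C$ is a convex cone. By invariance of domain, every $e$ occurring in $\mathcal C$ is a homeomorphism.

We will use the following *steering argument* twice. Let $U_t$ be a periodic sequence of nonempty sets of pairs $(x,y)$ on which $|x-y|$ is bounded away from zero. If each pair in $U_t$ is sent into $U_{t+1}$ by some input, then the model is not stable.

*Step 1: test systems.* Fix $M>0$, and put $\mathcal B=\{A:\|A\|_M\le1\}$ and $\lambda_k=k/(k+1)$. For each $k\ge1$, choose smooth functions $A_k(u)\in\mathcal B$ and $b_k(u),c_k(u)\in\mathbb R^n$ such that:

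(T1) the triples $(A_k(u),b_k(u),c_k(u))$ are dense in $\mathcal B\times\mathbb R^{2n}$;

(T2) each $(v,A,b)$ with $A\in\mathcal B$ and $|v|,|b|\le k$ is within $1/k$ of some $(u,A_k(u),b_k(u))$.

To construct them, prescribe values at finitely many distinct inputs for (T2), and at further inputs tending to infinity for (T1). Then interpolate using $[0,1]$-valued bump functions with small disjoint supports.

Let $a_k(x,u)=\lambda_kA_k(u)x+b_k(u)$. By admissibility, $\mathcal C$ contains pairs $(e_k,e_k\circ a_k)$ and $(\bar e_k,\bar e_k\circ c_k)$. The second represents the memoryless system $x_{t+1}=c_k(u_t)$.

*Step 2: $e_k$ is nearly affine.* Put $h=e_k^{-1}$. We claim that for all $z_1,z_2,w$,
$$|h(z_1+w)-h(z_2+w)|_M\ge\lambda_k|h(z_1)-h(z_2)|_M.\tag{8}$$
Suppose not, and let $x=h(z_1)$ and $y=h(z_2)$. For a small $s>0$, the points
$$\xi=h(z_1+s\bar e_k(x)+w),\qquad \eta=h(z_2+s\bar e_k(y)+w)$$
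satisfy $|\xi-\eta|_M<\lambda_k|\hat x-\hat y|_M$ for all $(\hat x,\hat y)$ in a small open neighbourhood $U$ of $(x,y)$. The cone $\mathcal C$ contains the model
$$(e_k+s\bar e_k)(x_{t+1})=e_k(a_k(x_t,u_t))+s\bar e_k(c_k(u_t)).$$
Given $(\hat x,\hat y)\in U$, choose $A\in\mathcal B$, $b$ and $c$ with
$$\lambda_kA\hat x+b=\xi,\qquad \lambda_kA\hat y+b=\eta,\qquad s\bar e_k(c)=-w.$$
With these coefficient values, the model would send $(\hat x,\hat y)$ to $(x,y)$. By (T1) and continuity, some actual input sends it into $U$. The steering argument gives a contradiction, which proves (8).

By Sard's theorem, the surjection $e_k$ has a point $\bar x$ with nonsingular Jacobian. Let $S_k=\nabla e_k(\bar x)^{-1}$ and
$$\psi_k=S_k\,(e_k-e_k(0)).$$
Use (8) in both directions to compare increments of $h$ at any point with those at $e_k(\bar x)$, where $h$ has derivative $S_k$. This gives, for every $v$,
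$$\lambda_k-o(1)\le\frac{|\psi_k^{-1}(v+d)-\psi_k^{-1}(v)|_M}{|d|_M}\le\lambda_k^{-1}+o(1)\qquad(d\to0).$$
So $\psi_k$ and its inverse have pointwise Lipschitz constants at most $1/\lambda_k$ everywhere. Both are therefore globally $1/\lambda_k$-Lipschitz for $|\cdot|_M$.

By the Arzelà–Ascoli theorem, a subsequence of $\psi_k$ converges locally uniformly to an isometry fixing $0$, which must be linear. Absorb its inverse into $S_k$, and rescale the test model so that $S_k$ has unit norm. Along a further subsequence,
$$\psi_k\to\mathrm{id}\ \text{ locally uniformly},\qquad S_k\to S\ne0.\tag{9}$$
Set $L_M=MS$.

*Step 3: $L_M$ satisfies (7) on $M$-cycles.* Suppose this fails for some $(e,f)\in\mathcal C$ and a cycle with $|\Delta_t|_M=\rho$. Put
$$r_t=\delta e_{t+1}-\delta f_t,\qquad \sigma_t=\Delta_{t+1}'MSr_t/\rho^2.$$
The mean $\bar\sigma$ of the $\sigma_t$ is negative. Choose a periodic sequence $\nu_t$ with $\nu_{t+1}-\nu_t+\sigma_t=\bar\sigma$, and replace each $x_t$ by $x_t+s\nu_t\Delta_t$. On the new cycle,
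$$|\Delta_{t+1}+sSr_t|_M-|\Delta_t|_M=s\rho\bar\sigma+o(s).\tag{10}$$
Fix $s>0$ so small that (10) is negative for every $t$, and that $\chi=\mathrm{id}+sSe$ has nonsingular Jacobian at all points $x_t,y_t$ of the new cycle.

The model $(e_k+se,\ e_k\circ a_k+sf)$ lies in $\mathcal C$. With $\chi_k=\psi_k+sS_ke$, the successor $x^+$ of $x$ is determined by
$$\chi_k(x^+)=\psi_k(a_k(x,u))+sS_kf(x,u).\tag{11}$$
Let $U_t$ be a product of small disjoint closed balls about $x_t$ and $y_t$. Since (10) is negative, for each $(x,y)\in U_t$ there are $A\in\mathcal B$ and a uniformly bounded $b$ with
$$Ax+b+sSf(x,u_t)=\chi(x_{t+1}),\qquad Ay+b+sSf(y,u_t)=\chi(y_{t+1}).$$
By (T2) and (9), one input near $u_t$ brings the right-hand sides of (11) at $x$ and $y$ within $o(1)$ of these two values. The error tends to zero as $k\to\infty$, uniformly on $U_t$.

Since $\chi_k\to\chi$ locally uniformly, persistence shows that for large $k$ the two equations have solutions forming a pair in $U_{t+1}$. The model is well-posed, so these are the successors of $x$ and $y$. The steering argument again gives a contradiction.

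*Step 4: independence of $M$.* Let $L\ne0$ satisfy (7) on $\mathcal C$ for cycles of length one. By Step 3, $L_I$ is such a matrix. For the test systems of any given $M$, normalize $LS_k^{-1}$ to a matrix $X_k$ of unit norm, and pass to a subsequence with $X_k\to X\ne0$.

Apply the length-one inequality to $(e_k,e_k\circ a_k)$. In the limit, (T2) and (9) give
$$\Delta'X(\Delta-A\Delta)\ge0\qquad(A\in\mathcal B,\ \Delta\in\mathbb R^n).$$
Optimizing over $A$ gives $\Delta'X\Delta\ge|X'\Delta|_{M^{-1}}|\Delta|_M$. This is equality in the Cauchy–Schwarz inequality, so every nonzero $\Delta$ is an eigenvector of $M^{-1}X'$ with nonnegative eigenvalue. Hence $X=\alpha M$ with $\alpha>0$.

It follows that $X_k$ is nonsingular for large $k$, and so is $L$. Moreover, the matrices $X_kS_k$ are positive multiples of $L$ and converge to $\alpha L_M\ne0$. Thus every $L_M$ is a positive multiple of $L$, which proves both assertions. ∎

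We can now state the main result on implicit models. Note that $(Le,Lf)$ and $(e,f)$ define the same system.

**Theorem 4.** *Let $n\ge2$ and let $\mathcal C$ be admissible. There is one nonsingular matrix $L$ such that, for all $(e,f)\in\mathcal C$:*

*(a) $(Le,\ \gamma_nLf)\in\overline{\mathcal N}$;*

*(b) $(Le,Lf)\in\overline{\mathcal N}$, provided that $\mathcal C$ is extendable.*

*Thus $\mathcal N$ is the largest admissible and extendable set, up to closure and a constant left factor.*

*Proof.* Take $L$ from Lemma 2. In (7), put $y_t=x_t-\tau\Delta_t$, divide by $\tau^2$, and let $\tau\to0$. This gives
$$\sum_t\Delta_{t+1}'L(E_{t+1}\Delta_{t+1}-F_t\Delta_t)\ge0\tag{12}$$
for periodic samples whose vectors $\Delta_t$ lie on a common ellipsoid centred at the origin.

(a) Linearly independent vectors $\Delta_1,\dots,\Delta_n$ are orthonormal for some $M$. So (12) gives
$$Q_n(Le,Lf)-\Delta_1'LF_n\Delta_n\ge0.$$
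Now repeat the points $(x_t,u_t)$ twice, with the vectors $\Delta_1,\dots,\Delta_n,-\Delta_1,\dots,-\Delta_n$. This gives the same inequality with the last sign reversed. Hence $Q_n(Le,Lf)\ge0$ for independent vectors, and by continuity for all vectors. Lemma 1(b) completes the argument.

(b) Apply Lemma 2 to the admissible set with $n+1$ states, and let $L_0$ be the leading $n\times n$ block of the resulting matrix. That matrix is nonsingular and $n\ge2$, so $L_0\ne0$. Cycles of length one with last coordinate zero show that $L_0$ satisfies the length-one inequality on $\mathcal C$. It is therefore a positive multiple of $L$.

Given any $\Delta_1,\dots,\Delta_k$, append $\Delta_{k+1}=0$ and choose $R>\max_t|\Delta_t|$. The vectors
$$\Big(\Delta_t,\ \tau\sqrt{R^2-|\Delta_t|^2}\Big)\in\mathbb R^{n+1}$$
all have length $R$ for $M=\operatorname{diag}(I,\tau^{-2})$. Apply (12) to the extended model and let $\tau\to0$. The result is $Q_k(L_0e,L_0f)\ge0$, for every $k$. ∎

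## VI. Examples and Discussion

### A. A Polynomial System That Cannot Be Approximated

For $x=(x_1,x_2)$, let
$$G(x)=(w,\ w^2),\qquad w=2(x_2-x_1^2).$$
In the coordinates $z=(x_1,\ x_2-x_1^2)$ this is the linear map $z\mapsto(2z_2,0)$. It is therefore deadbeat and contracting, and $\nabla G(0)$ is nilpotent.

However, $G(1,2)=(2,4)$, and $\nabla G(1,2)$ has eigenvalues $0$ and $4$. So (2) holds with $p=0$ and $\kappa=2$. By Theorem 2, every model in every regular convex scheme makes a one-step error of at least a fixed $\varepsilon$ somewhere in the disc $|x|\le3$. Raising the polynomial degree, changing the basis, or changing the stability certificate cannot reduce this floor.

Appending zero components gives an example for each $n>2$. Multiplying $w$ by a smooth cutoff equal to one on the disc gives a deadbeat example with bounded derivatives.

### B. A System Gained by the Norm Condition

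With a scalar input, let $e(x)=x$ and
$$f(x,u)=\tfrac34\big((x_1+x_2)\cos^2u,\ \ (x_1-x_2)\sin^2u\big).$$
Use the maximum norm in (5), and let $\alpha\ge\beta$ be the absolute values of the entries of $\Delta$. Then $\|F\Delta\|_1\le\frac34(\alpha+\beta)$, and
$$2|\Delta|^2-\alpha^2-\tfrac9{16}(\alpha+\beta)^2=\tfrac1{16}(7\alpha^2-18\alpha\beta+23\beta^2)$$
is positive definite. So the model lies in $\mathcal N$.

This system has no Riemannian contraction metric $M(x)$. The origin is an equilibrium for every input, so $M=M(0)$ would be a common Lyapunov matrix for
$$A_1=\tfrac34\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad A_2=\tfrac34\begin{bmatrix}0&0\\1&-1\end{bmatrix},$$
a pair of the kind studied by Ando and Shih [18]. Conjugation by a quarter turn $R$ exchanges $A_1$ and $A_2$ up to sign. Hence $M+R'MR=(\operatorname{tr}M)I$ would also be a common Lyapunov matrix. This is impossible, because $A_1$ has spectral norm $3\sqrt2/4>1$.

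Every model satisfying (5) with $\|\cdot\|=|\cdot|_P$ decreases the metric $E'P^{-1}E$ [1]. The constraint of [1] therefore admits no representation of this system, in any basis.

### C. Discussion

The two examples separate two kinds of conservatism. The system in Example B is lost through the choice of a quadratic storage function. It can be recovered while keeping convexity and the same fidelity bound. The system in Example A is lost by every regular convex scheme, although it is linear in other coordinates. The choice of state coordinates thus limits what convex identification can achieve even from noiseless data. For the system of Theorem 1, no choice of coordinates gives an exact representation.

All of these results concern models whose state is the recorded state. They do not exclude representations with additional states, such as delayed inputs. We also leave open the best constant in Theorem 4(a), and the largest convex set of fully implicit models $h(x_{t+1},x_t,u_t)=0$.
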